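# Laplacian-based learning without a manifold: spectral convergence on Sierpiński carpets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual justification of graph Laplacian methods relies on the data being flat at small scales. We prove that these methods also converge for a class of data that is flat at no scale. Let $n$ points be drawn from the natural measure on a planar generalized Sierpiński carpet of dimension $d$ and placed in $\mathbb R^N$ by an injective affine map. If the bandwidth satisfies $t\to0$ and $nt^{d/2}/\log n\to\infty$, then the eigenvectors and rescaled eigenvalues of the Gaussian graph Laplacian converge almost surely to those of the Barlow–Bass Laplacian. In contrast with the manifold case, the limit does not depend on the affine map. For a $C^1$ embedding and a continuous positive density we obtain convergence along bandwidths whose logarithmic phase converges, and the embedding enters only through a scalar weight.

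The proof rests on a uniqueness theorem, with no symmetry assumption, for self-similar forms dominated by the standard energy. It also proves the restoration of isotropy on planar pre-carpets conjectured by Barlow, Hattori, Hattori and Watanabe.

*Keywords:* Graph Laplacian; Laplacian eigenmaps; Sierpiński carpet; Homogenization

## 1. Introduction

Many methods for dimensionality reduction, clustering and semi-supervised learning join the data points by Gaussian weights and compute the low eigenvectors of the resulting graph Laplacian. Belkin and Niyogi [10] explained why this is reasonable for data on a smooth manifold. A Taylor expansion in the tangent space shows that the graph Laplacian approximates the Laplace–Beltrami operator.

The algorithm itself makes no use of a manifold and accepts any point cloud. One would like to know whether its output still describes the source of the data when there are no tangent spaces.

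We answer this question for planar generalized Sierpiński carpets. These are the standard examples of infinitely ramified fractals, and their dimensions are dense in $(1,2)$. Each carries a canonical Laplacian whose domain contains no non-constant smooth function. We show that the unmodified algorithm recovers its eigenfunctions, uniformly over the data points.

In one respect the conclusion is stronger than for manifolds. If manifold data are passed through a linear map, the induced metric changes, and in general so do the limiting eigenvectors. For a carpet the limit is the same for every injective linear map. The holes erase all preferred directions, and proving this is our main task.

### 1.1. Prior work

The Laplacian Eigenmaps algorithm was introduced in [8]. Its spectral convergence on manifolds is studied in [9,15,18], among many others. Our comparison of empirical and population energies follows the variational method of [18]. Edges and intersections of manifolds are treated in [11], other metrics on a manifold in [25], and the sampling error on general metric measure spaces in [17].

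The Laplacian on the carpet was constructed by Barlow and Bass [3–5] and by Kusuoka and Zhou [23]. Barlow, Bass, Kumagai and Teplyaev [6] proved its uniqueness among forms that respect all local reflections. Kumagai and Sturm [22] obtained diffusions on fractals as subsequential limits of nonlocal energies like ours; see also [2]. Cao and Chen [14] proved convergence of the rescaled resistances of isotropic pre-carpets.

Homogenization is known on finitely ramified fractals such as the gasket [21]. For a carpet made of anisotropic material, Barlow, Hattori, Hattori and Watanabe [7] showed that the ratio of the vertical and horizontal resistances is eventually bounded independently of the material. They conjectured that it tends to one. This is Theorem 3.4 below, of which we know no earlier proof.

Several ideas in our argument have earlier sources. Compactness of the small-scale pieces of a function of finite energy was used by Hino [19]. Studying the extreme ratios of two forms is the strategy of [6]. Test functions that are constant on holes come from Schramm's transboundary extremal length [24], which Bonk [12] applied to carpets. The gluing of recovery sequences is a standard device [16], and a related cell-by-cell argument appears in [14]. The main new ingredients are Proposition 4.3 and Lemma 4.5, which together take the place of reflection symmetry.

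## 2. Basic objects

**Carpets.** Fix an integer $\ell\ge3$, cut $[0,1]^2$ into $\ell^2$ equal closed squares, and retain $M<\ell^2$ of them. We make the usual assumptions on their union $\Omega_1$:

- it is invariant under the symmetries of the square and has connected interior;
- it contains every small square touching $\partial[0,1]^2$;
- no $2\times2$ block retains exactly two diagonally opposite squares.

The standard carpet has $\ell=3$ and $M=8$.

Let $F_1,\dots,F_M$ be the homotheties of ratio $1/\ell$ onto the retained squares. For a word $w=i_1\dots i_m$ put $F_w=F_{i_1}\circ\dots\circ F_{i_m}$ and $S_w=F_w([0,1]^2)$. The *pre-carpet* is $\Omega_m=\bigcup_{|w|=m}S_w$, and the *carpet* is $K=\bigcap_m\Omega_m$. The sets $K_w=F_w(K)$ are the *cells* of level $|w|$. The natural measure $\mu$ gives $K_w$ mass $M^{-|w|}$, and the dimension of $K$ is $d=\log M/\log\ell$.

The *holes* of level one are the closures of the components of $[0,1]^2\setminus\Omega_1$. Their images under $F_w$ are the holes of level $|w|+1$. The holes are pairwise disjoint closed polygonal discs. The carpet is connected and contains every $\partial S_w$. We write $\partial K=\partial[0,1]^2$. The set $K^\circ=K\setminus\partial K$ is connected and dense in $K$.

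**The Laplacian on the carpet.** Let $(\mathcal E,\mathcal F)$ be the canonical strongly local regular Dirichlet form on $L^2(\mu)$, with any fixed normalization, and let $\Delta_K\ge0$ be its operator. We use the following facts [5,6,19,20,23].

- **(E1)** $\mathcal F$ is a dense subalgebra of $C(K)$, and $\mathcal E(1)=0$. The form is invariant under the symmetries of the square.
- **(E2)** A continuous $f$ lies in $\mathcal F$ if and only if every $f\circ F_i$ does. In that case $\mathcal E(f)=\rho\sum_i\mathcal E(f\circ F_i)$, where $\rho>\ell^2/M>1$ is a constant.
- **(E3)** $(\operatorname{osc}_Kf)^2\le C\mathcal E(f)$.

Each $f\in\mathcal F$ has an *energy measure* $\nu_f$ of mass $\mathcal E(f)$, the analogue of $|\nabla f|^2dx$. Energy measures obey the Leibniz and chain rules and have no atoms [13]. By (E2), $\nu_f=\rho\sum_i(F_i)_*\nu_{f\circ F_i}$.

The walk dimension is $d_w=\log(\rho M)/\log\ell>2$. We put $\kappa=(d+d_w)/2$, so that $\ell^{2\kappa}=\rho M^2$.

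**Graph Laplacian.** Let $\Phi:[0,1]^2\to\mathbb R^N$ be a $C^1$ embedding and let $P$ be a continuous positive probability density with respect to $\mu$. Draw $z_1,z_2,\dots$ independently from $\mu_P=P\mu$. Only the points $x_i=\Phi(z_i)$ are observed. As in [10], put

$$W_{ij}=e^{-\|x_i-x_j\|^2/4t},\qquad (\mathbf L_n^t\varphi)_i=\frac1n\sum_{j=1}^nW_{ij}(\varphi_i-\varphi_j).$$

We use the inner product $\langle\varphi,\varphi'\rangle_n=\frac1n\sum_i\varphi_i\varphi_i'$. Eigenvalues $\lambda_0\le\lambda_1\le\cdots$ are repeated according to multiplicity.

**Functional approximation.** The population version of $t^{-\kappa}\langle\varphi,\mathbf L_n^t\varphi\rangle_n$ is

$$\mathcal J^t(u)=\frac{1}{2t^{\kappa}}\iint e^{-\|\Phi(z)-\Phi(z')\|^2/4t}\,(u(z)-u(z'))^2\,d\mu_P(z)\,d\mu_P(z').$$

For an even kernel $\eta\ge0$ on $\mathbb R^2$ we also put

$$J_m^\eta(u)=\frac{(\rho M^2)^m}{2}\iint\eta(\ell^m(z-z'))\,(u(z)-u(z'))^2\,d\mu(z)\,d\mu(z').$$

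When $\eta(z)=e^{-\langle Gz,z\rangle/4}$ with $G$ positive definite, we write $J_m^G$.

Forms $J_m$ on $L^2(\mu)$ are said to *Γ-converge* to $Q$ if $\liminf J_m(u_m)\ge Q(f)$ whenever $u_m\to f$, and every $f$ has a *recovery sequence* $u_m\to f$ with $J_m(u_m)\to Q(f)$. Forms equal $+\infty$ outside their domains. Every sequence of nonnegative quadratic forms has a Γ-convergent subsequence, and the limit is a quadratic form [16]. By the parallelogram law, linear combinations of recovery sequences of finite energy are recovery sequences.

## 3. Main result

Throughout the paper we assume

$$t_n\to0,\qquad \frac{n\,t_n^{d/2}}{\log n}\to\infty.\tag{1}$$

**Theorem 3.1.** *Let $K$ be a carpet as in Section 2, let $P=1$, and let $\Phi$ be any injective affine map. There is a continuous function $c>0$ with $c(\ell^2t)=c(t)$ such that, under* (1), *almost surely, for every $j$,*

$$\lim_{n\to\infty}\frac{\lambda_j(\mathbf L_n^{t_n})}{c(t_n)\,t_n^{\kappa}}=\lambda_j(\Delta_K).$$

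*Moreover, if $\varphi^n$ is a unit eigenvector for $\lambda_j(\mathbf L_n^{t_n})$, there are unit eigenfunctions $f_n$ of $\Delta_K$ for $\lambda_j(\Delta_K)$ such that*

$$\max_{i\le n}|\varphi_i^n-f_n(z_i)|\to0.\tag{2}$$

The factor $c(t)t^\kappa$ affects neither the eigenvectors nor the ratios of eigenvalues, so these are recovered without knowing $c$ or $\kappa$.

For a general embedding, put $G(z)=D\Phi(z)^TD\Phi(z)$.

**Theorem 3.2.** *There is a continuous function $\sigma>0$ on positive definite $2\times2$ matrices, satisfying $\sigma(\ell^2G)=\ell^{-2\kappa}\sigma(G)$, with the following property. Let $\Phi$ be a $C^1$ embedding and $P$ a continuous positive density. Let $\Delta^\tau$ be the operator on $L^2(\mu_P)$ of the form*

$$\mathcal E^\tau(f)=\tau^{-\kappa}\int_K\sigma\big(G(z)/\tau\big)\,P(z)^2\,d\nu_f(z).$$

*Under* (1), *the following holds almost surely. Along every subsequence on which $\log t_n$ converges modulo $2\log\ell$ to some $\log\tau$, we have $t_n^{-\kappa}\lambda_j(\mathbf L_n^{t_n})\to\lambda_j(\Delta^\tau)$ for every $j$, and* (2) *holds with $\Delta^\tau$ in place of $\Delta_K$.*

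We prove no rate of convergence, and we do not decide whether the periodic dependence on the bandwidth is nontrivial. The proofs use planarity and do not cover higher-dimensional sponges.

Both theorems come from a uniqueness statement. For a quadratic form $Q$ on $\mathcal F$ put

$$(\Lambda Q)(f)=\rho\sum_iQ(f\circ F_i).$$

A *chain* is a sequence $(Q_m)_{m\ge0}$ of quadratic forms on $\mathcal F$ such that $Q_m=\Lambda Q_{m+1}$ and $|Q_m|\le C\mathcal E$, with $C$ independent of $m$.

**Theorem 3.3.** *For every chain there is a constant $c$ such that $Q_m=c\,\mathcal E$ for all $m$. In particular, every quadratic form with $|Q|\le C\mathcal E$ and $\Lambda Q=Q$ is a multiple of $\mathcal E$.*

The same statement settles the conjecture of [7]. For a positive definite matrix $A$, let $\gamma_m^x(A)$ be the minimum of $\int_{\Omega_m}\langle A\nabla u,\nabla u\rangle$ over functions equal to $0$ on the left side of the square and $1$ on the right side. Define $\gamma_m^y(A)$ using the bottom and top sides.

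**Theorem 3.4.** *For every carpet as in Section 2 and every positive definite $A$, the sequences $\rho^m\gamma_m^x(A)$ and $\rho^m\gamma_m^y(A)$ converge to the same limit in $(0,\infty)$.*

### 3.1. The Laplace operator and renormalization

The carpet consists of $M$ translated copies of itself at scale $1/\ell$, and the kernel is translation invariant. Apart from interactions between different copies, therefore, $J_{m+1}^\eta=\Lambda J_m^\eta$. This suggests that limits of the graph energies form a chain.

For the full square, where $\rho=1$, every form $\int\langle A\nabla f,\nabla f\rangle$ is fixed by $\Lambda$. A Taylor expansion selects the correct $A$. On the carpet there are two obstacles.

1. Smooth functions have infinite energy. If $f$ is $C^1$ and $\nabla f\ne0$ somewhere on $K$, then $\rho^m\sum_{|w|=m}(\operatorname{osc}_{K_w}f)^2\ge c(\rho M/\ell^2)^m\to\infty$, so $f\notin\mathcal F$.
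2. Ambient distances do not respect the reflections of $K$, so the uniqueness theorem of [6] does not apply.

The way around them is topological. On the square, $\int(\partial_xf)^2$ vanishes on the function $y$, and current flows along the level lines of that function. On the carpet almost every level set of a function of finite energy is totally disconnected, and no current can flow along it.

## 4. Proof of the main results

### 4.1. Basic analysis on the carpet

By (E2) and (E3),

$$(\operatorname{osc}_{K_w}f)^2\le C\rho^{-|w|}\nu_f(K_w),\qquad \sum_{|w|=m}(\operatorname{osc}_{K_w}f)^2\le C\rho^{-m}\mathcal E(f).\tag{3}$$

Thus functions of bounded energy are equicontinuous. The space $H=\mathcal F/\mathbb R$ is a separable Hilbert space with norm $\mathcal E^{1/2}$. A sequence of bounded energy that tends to zero uniformly tends to zero weakly in $H$.

**Bumps.** A *profile* is a continuous function with values in $[0,1]$ that equals $0$ on the left side, equals $1$ on the right side, and is symmetric under $y\mapsto1-y$. Its domain may be $K$, a pre-carpet, or the whole square.

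Let $S$ be a square of the grid of mesh $\ell^{-j}$. Define $X_S$ to be $1$ on the column containing $S$. On each square of the next column to the left, let it be a rescaled copy of the profile, and use the mirror image in the next column to the right. Put $X_S=0$ elsewhere. Define $Y_S$ in the same way with rows, and put $b_S=\min(X_S,Y_S)$.

The function $b_S$ is continuous, equals $1$ on $S$, and vanishes outside the interior of the $3\times3$ block around $S$. By (E1) there is a profile in $\mathcal F$, and its bumps lie in $\mathcal F$ by (E2).

**Discrete energy.** For $u\in L^2(\mu)$ let $a_w$ be its mean on $K_w$, and let $\bar u$ equal $a_w$ on each cell of level $m$. Write $v\sim w$ if two cells of the same level touch. Put

$$N_m(u)=\rho^m\sum_{v\sim w,\ |w|=m}(a_v-a_w)^2+(\rho M)^m\|u-\bar u\|^2_{L^2(\mu)}.$$

By (3), $N_m(f)\le C\mathcal E(f)$ for $f\in\mathcal F$.

**Lemma 4.1.** *Suppose that, along a sequence $m\to\infty$, the functions $u_m$ are bounded in $L^2$ and $N_m(u_m)\le B$. Then along a subsequence $u_m\to f$ in $L^2$ and $\bar u_m\to f$ uniformly, where $f\in\mathcal F$ and $\mathcal E(f)\le CB$.*

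**Proof.** Use a profile in $\mathcal F$ and put $f_m=\sum_wa_wb_{S_w}/\sum_wb_{S_w}$. The denominator is at least $1$. The function $f_m\circ F_w-a_w$ is a linear combination, with coefficients $a_v-a_w$ for $v\sim w$, of members of a fixed finite subset of $\mathcal F$. Hence $\mathcal E(f_m)\le CB$ and $\|f_m-\bar u_m\|_\infty^2\le CB\rho^{-m}$. Equicontinuity and lower semicontinuity of $\mathcal E$ finish the proof. □

**Lemma 4.2.** *For a kernel $k\ge0$ on $K\times K$ put $I_k(u)=(\rho M^2)^m\iint k\,(u(z)-u(z'))^2\,d\mu\,d\mu$.*

(a) *If $k\ge1$ for $|z-z'|\le3\ell^{-m}$, then $I_k\ge cN_m$.*

(b) *If $k\le e^{-c\ell^{2m}|z-z'|^2}$, then $I_k\le CN_m$.*

(c) *If $k\le1$ is supported in $\{z\in A,\ |z-z'|\le R\ell^{-m}\}$ and $f\in\mathcal F$, then $I_k(f)\le C_R\,\nu_f(A')$, where $A'$ is the $C_R\ell^{-m}$-neighborhood of $A$.*

**Proof.** Part (a) follows from Jensen's inequality on pairs of touching cells and the variance identity on each cell.

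Points at distance less than $\ell^{j-m}$ lie in equal or touching cells of level $m-j$. Their level-$m$ cells are therefore joined, inside these larger cells, by a chain of at most $2M^j$ touching cells. By Cauchy–Schwarz, such pairs contribute at most $CM^{3j}N_m(u)$ when $k\le1$. Summing over $j$ against the Gaussian gives (b). Applying (3) to the larger cells gives (c). □

We will often use the following consequence.

**Perturbation principle.** Suppose two kernels differ by at most $\delta e^{-c\ell^{2m}|z-z'|^2}$, and one of them is bounded below by a positive constant for $|z-z'|\le3\ell^{-m}$. Then their forms agree up to a factor $1+O(\delta)$, uniformly in $u$ and $m$.

### 4.2. Main proof

The limit of $J_m^G$ is identified in three steps.

**Step 1.** A function that cannot flatten. In Section 4.3 we construct $g\in\mathcal F$ such that a non-constant limit of rescaled pieces of $g$ cannot be constant on any cell.

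**Step 2.** Rigidity. In Section 4.4 we show that a chain not proportional to $\mathcal E$ would force such a limit to be constant on a cell. This proves Theorem 3.3.

**Step 3.** Homogenization. In Section 4.5 we deduce that $J_m^G$ Γ-converges to $\sigma(G)\mathcal E$ (Proposition 4.7).

**Proof of Theorem 3.1.** Here $G=D\Phi^TD\Phi$ is constant. Put $c(t)=t^{-\kappa}\sigma(G/t)$. By Proposition 4.7 this function is continuous and $c(\ell^2t)=c(t)$.

Write $t_n=\tau_n\ell^{-2m_n}$ with $\tau_n\in[1,\ell^2)$. Then $\mathcal J^{t_n}=\tau_n^{-\kappa}J_{m_n}^{G/\tau_n}$. Every subsequence has a further subsequence on which $\tau_n\to\tau$. Along it, $\mathcal J^{t_n}$ Γ-converges to $c(\tau)\mathcal E$, by Proposition 4.7 and the perturbation principle.

Lemma 7.1 transfers this to the eigenvalues and eigenvectors of the graph, and Proposition 6.1 makes the convergence of eigenvectors uniform. After division by $c(t_n)$, the limit operator is $\Delta_K$ on every such subsequence. □

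### 4.3. A function that cannot flatten

**Proposition 4.3.** *There is a non-constant $g\in\mathcal F$ with the following property. For every word $v$ and every closed square $Z\subset(0,1)^2$ there is $c>0$ such that, for all words $w$,*

$$\operatorname{osc}_{K_v}(g\circ F_w)\ge c\,\operatorname{osc}_{K\cap Z}(g\circ F_w).\tag{4}$$

**Proof.** *The function $g$.* Let $u_m$ be the minimizer for $\gamma_m=\gamma_m^x(I)$. We have

$$C^{-1}\rho^{-m}\le\gamma_m\le C\rho^{-m}.\tag{5}$$

This is known [4], and also follows from Section 4.1. For the upper bound, interpolate a profile in $\mathcal F$ bilinearly from the corners of each $S_w$, and use (3).

For the lower bound, let $a_w$ be the mean of $u_m$ on $S_w$. The Poincaré inequality gives $\sum_{v\sim w}(a_v-a_w)^2\le C\gamma_m$. Also $\operatorname{osc}_{S_w}u_m\le C\gamma_m^{1/2}$, by local boundedness for the mixed boundary problem, since the neighborhoods of the $S_w$ in $\Omega_m$ have finitely many Lipschitz shapes. Thus the interpolant in Lemma 4.1 has energy at most $C\rho^m\gamma_m$ and oscillation $1-o(1)$, and (E3) gives the lower bound.

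By the same estimates and Lemma 4.1, a subsequence of $u_m$ converges uniformly on $K$ to some $g\in\mathcal F$. This function equals $0$ on the left side and $1$ on the right side.

*The slit map.* Let $u_m^*$ be the harmonic conjugate of $u_m$ that vanishes on the bottom side. It is classical [1, Chapter 4] that $\Psi_m=u_m+iu_m^*$ maps the interior of $\Omega_m$ conformally onto $(0,1)\times(0,\gamma_m)$ minus disjoint horizontal slits. The map is continuous on $\Omega_m$. It sends the outer boundary to the boundary of the rectangle, and the boundary of each hole to its own slit. Extend $\Psi_m$ continuously to $[0,1]^2$, mapping each hole of $\Omega_m$ into its slit.

We now have two profiles. The *primal* profile is $u_m$, defined on $\Omega_m$, with Dirichlet integral $\gamma_m$. The *dual* profile is $u_m^*/\gamma_m$ with the coordinates exchanged. It is defined on the whole square, is constant on each hole of $\Omega_m$, and has Dirichlet integral $1/\gamma_m$.

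*Test functions.* Fix $z_0\in K$ in the interior of $S_v$, and enlarge $Z$ so that $z_0\in Z$. For $z\in Z$, let $[z]$ be the hole containing $z$, or $\{z\}$ if there is none. Choose a closed polygonal disc $D(z)\subset(0,1)^2$ containing $[z]$ in its interior, such that

$$z_0\notin D(z)\quad\text{or}\quad D(z)\subset S_v.\tag{6}$$

This is possible because $z_0\in[z]$ implies that $[z]$ lies in the interior of $S_v$.

For a compact set $A$, let $\operatorname{sat}_j(A)$ be the union of the level-$j$ grid squares meeting $A$ and of all holes meeting those squares. It is a union of level-$j$ squares. Since holes are disjoint, it contains every hole that it meets.

Put $Z_0=\operatorname{sat}_j([z])$ and $Z_{i+1}=\operatorname{sat}_j(Z_i)$. Only finitely many holes have diameter above a given positive number, so $Z_3$ shrinks to $[z]$ as $j\to\infty$. Fix $j=j(z)$ with $Z_3\subset D(z)$.

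For $m>j$ and $i=0,1,2$, take the maximum of the bumps $b_S$ over the level-$j$ squares $S\subset Z_i$. Call it $\psi_i$ when the primal profile of order $m-j$ is used, and $\psi_i^*$ when the dual one is used. Both equal $1$ on $Z_i$ and vanish outside $Z_{i+1}$. By (5) and scale invariance of the Dirichlet integral,

$$\int_{\Omega_m}|\nabla\psi_i|^2\le C\rho^{-m},\qquad\int_{\Omega_m}|\nabla\psi_i^*|^2\le C\rho^{m}.\tag{7}$$

The function $\psi_i^*$ is constant on each hole of $\Omega_m$. Indeed, a hole of level at most $j$ either lies in $Z_i$, where $\psi_i^*=1$, or consists of squares not touching $Z_i$, where $\psi_i^*=0$. On holes of higher level every copy of the dual profile is constant.

Choose finitely many $z$ whose sets $Z_0$ cover $Z$. This gives a finite family of test functions. Their number and the constants in (7) depend only on $v$ and $Z$.

*Length and area.* Fix $w$ and a large $m$. Put $\Psi=\Psi_{m+|w|}\circ F_w$ and $U=\Psi((0,1)^2)$. The interior of $S_w$ is a union of fibers of $\Psi_{m+|w|}$. Hence $U$ is open and disjoint from $\Psi(\partial K)$.

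Transfer the test functions to $U$ by $\Psi$ and extend them by zero. The dual ones become continuous functions on $\mathbb C$. The primal ones become continuous off the slits in $U$. The bounds (7) persist by conformal invariance.

Consider the rectangles

$$R_s=\Psi(z_0)+[-s,s]\times[-\rho^{-m}s,\rho^{-m}s].$$

Let $V(s)$ be the sum of the variations of all primal test functions along the horizontal sides of $R_s$, and of all dual test functions along its vertical sides. For almost every $s$ the horizontal sides miss the slits, and each variation is at most the line integral of the modulus of the gradient. Cauchy–Schwarz on each side, followed by Fubini's theorem, gives

$$\int_0^\infty V(s)^2\,\frac{ds}{s}\le C\sum\Big(\rho^m\int|\nabla\psi_i|^2+\rho^{-m}\int|\nabla\psi_i^*|^2\Big)\le C_0,\tag{8}$$

where $C_0$ does not depend on $m$ or $w$.

*A small loop.* Put $u=\operatorname{Re}\Psi$ and $a=\max_{K\cap Z}|u-u(z_0)|$, and assume $a>0$. By (8) there is $s\in(ae^{-2C_0},a)$ with $V(s)<1$ such that the horizontal sides of $R_s$ miss the slits.

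The connected set $\Psi(Z)$ has points inside and outside $R_s$. So some side of $R_s$ meets $\Psi(Z_0)$ for one of the chosen points $z$. Use $\psi_0$ if this side is horizontal and $\psi_0^*$ if it is vertical. The test function equals $1$ at a point of the side and varies by less than $1$, so it is positive along the whole side. Hence the side lies in $U$ and its preimage lies in $Z_1$. The same argument, started at the corners, puts the preimages of the two adjacent sides in $Z_2$, and that of the last side in $Z_3$. Thus

$$\partial R_s\subset U,\qquad\Psi^{-1}(\partial R_s)\subset D(z).$$

The set $\Psi([0,1]^2\setminus D(z))$ is connected and misses $\partial R_s$. It contains $\partial U$, which has points outside $R_s$. It therefore lies outside $R_s$, and so $z_0\in D(z)$. By (6), $D(z)\subset S_v$.

The corners of $R_s$ thus have preimages in $\Omega_m\cap S_v$, and

$$\operatorname{osc}_{\Omega_m\cap S_v}u\ge2s\ge e^{-2C_0}\operatorname{osc}_{K\cap Z}u.$$

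Let $m+|w|\to\infty$ along the subsequence defining $g$. The oscillation of $u$ on retained level-$m$ squares tends to zero, so we obtain (4). □

### 4.4. Rigidity

We first show that the small pieces of any function of finite energy lie essentially in a compact set. Distances are measured in $H$.

**Lemma 4.4.** *For every $\varepsilon>0$ there is a finite-dimensional $Y\subset H$ such that, for all $f\in\mathcal F$,*

$$\limsup_{m\to\infty}\rho^m\sum_{|w|=m}\operatorname{dist}(f\circ F_w,Y)^2\le\varepsilon\,\mathcal E(f).$$

**Proof.** Let $B_w$ be the union of $K_w$ and the cells touching it. Let $p_w$ be the $\mathcal E$-orthogonal projection of $f$ onto the functions vanishing outside the interior of the $3\times3$ block around $S_w$. Then $f-p_w$ is *harmonic on $B_w$*, meaning that it is orthogonal to these functions. On $B_w$, the energies of $p_w$ and of $f-p_w$ are at most that of $f$.

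The blocks have bounded overlap, so $p=\sum_wp_w$ has bounded energy. By (3), $p\to0$ uniformly as $m\to\infty$. Therefore

$$\sum_w\mathcal E(p_w)=\mathcal E(f,p)\to0.\tag{9}$$

After rescaling there are finitely many block shapes. On each, let $b$ be the bump of the central square. Testing a harmonic $u$ against $b^2u$ gives $\int b^2d\nu_u\le4\int u^2d\nu_b$. Together with equicontinuity, this shows that restriction to the central cell is a compact operator from harmonic functions modulo constants into $H$.

Hence there is a finite-dimensional $Y$ such that, for every shape and every harmonic $u$, the squared distance from the restriction of $u$ to $Y$ is at most $\varepsilon/18$ times the energy of $u$ on the block. Apply this to $f-p_w$ and sum over $w$. Each cell lies in at most nine blocks, so (9) completes the proof. □

Let $\mathcal F_0$ be the space of functions in $\mathcal F$ that vanish on $\partial K$. The next lemma is where the holes are used.

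**Lemma 4.5.** *Let $(Q_m)$ be a chain of nonnegative forms, and suppose that $Q_0(h)=0$ for some non-constant $h\in\mathcal F$. If $f\in\mathcal F$ satisfies $Q_0(f,\psi)=0$ for all $\psi\in\mathcal F_0$, then $Q_{|v|}(f\circ F_v)=0$ for some word $v$.*

**Proof.** By (3) and Cauchy–Schwarz,

$$\int_{\mathbb R}\ell^{-m}\,\#\{w:|w|=m,\ s\in h(K_w)\}\,ds\le\ell^{-m}\sum_{|w|=m}\operatorname{osc}_{K_w}h\le C\Big(\frac{M}{\rho\ell^2}\Big)^{m/2}\to0.$$

By Fatou's lemma, almost every level set $\{h=s\}$ has zero length and is therefore totally disconnected. Since $h(K^\circ)$ is a nondegenerate interval, we can choose such a level $s=h(z)$ with $z\in K^\circ$.

A compact totally disconnected set has a basis of relatively open and closed subsets. So $z$ has an open neighborhood $O$ in $K$ with $\overline O\subset K^\circ$ and $h\ne s$ on $\partial O$. Choose a smooth $\theta\ge0$ with $\theta(s)>0$ that vanishes near $h(\partial O)$, and put $\chi=\mathbf 1_O\,\theta(h)$.

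For large $m$, on each level-$m$ cell either $\chi=\theta(h)$ or $\chi=0$. In particular $\chi f\in\mathcal F_0$. Pick $z_w\in K_w$. On a cell of the first kind, the chain rule gives

$$\chi f=\chi(z_w)\,f+f(z_w)\theta'(h(z_w))\,h+r_w,$$

where $\mathcal E(r_w\circ F_w)\le o(1)\big(\mathcal E(f\circ F_w)+\mathcal E(h\circ F_w)\big)$, uniformly in $w$ as $m\to\infty$.

Since the forms are nonnegative and $Q_0(h)=0$, we have $Q_m(h\circ F_w)=0$, and hence $Q_m(f\circ F_w,h\circ F_w)=0$. Consequently

$$0=Q_0(f,\chi f)=\rho^m\sum_{|w|=m}\chi(z_w)\,Q_m(f\circ F_w)+o(1).$$

Choose a cell $K_v$ on which $\chi\ge c>0$. The sum is at least $c\rho^{|v|}Q_{|v|}(f\circ F_v)$, which must therefore vanish. □

**Proof of Theorem 3.3.** Let $\alpha_m$ and $\beta_m$ be the infimum and supremum of $Q_m/\mathcal E$. Since $\Lambda$ preserves order and fixes $\mathcal E$, we have $\alpha_m\downarrow\alpha$ and $\beta_m\uparrow\beta$. We must show that $\alpha=\beta$.

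*Selecting pieces.* Let $Y_k$ be the space of Lemma 4.4 for $\varepsilon=4^{-k}$. Fix $j$ and a function $f$ with $\mathcal E(f)=1$. For all large $m$,

$$\rho^m\sum_{|w|=m}\sum_{k=1}^j2^k\operatorname{dist}(f\circ F_w,Y_k)^2\le2.$$

Suppose also that a nonnegative 2-homogeneous functional $e$ on $H$ satisfies $\rho^m\sum_we(f\circ F_w)\le1/j$. Since $\rho^m\sum_w\mathcal E(f\circ F_w)=1$, some normalized piece $u=f\circ F_w/\mathcal E(f\circ F_w)^{1/2}$ satisfies

$$e(u)\le3/j,\qquad\operatorname{dist}(u,Y_k)^2\le3\cdot2^{-k}\quad(k\le j).\tag{10}$$

Any sequence of unit vectors satisfying (10) with $j\to\infty$ is precompact in $H$.

We apply this selection three times. For each $j$ choose an index $q$ and unit vectors $f^\pm$ with

$$(Q_q-\alpha\mathcal E)(f^-)\le1/j,\qquad(\beta\mathcal E-Q_q)(f^+)\le1/j.$$

For all large $m$, the selection applies to the level-$(m-q)$ pieces of $f^-$ with $e=Q_m-\alpha\mathcal E$, and to those of $f^+$ with $e=\beta\mathcal E-Q_m$.

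The third application is to the function $g$ of Proposition 4.3, normalized so that $\mathcal E(g)=1$. Let $\|Q_m(u,\cdot)\|$ denote the norm of this linear functional on $(\mathcal F_0,\mathcal E)$. By the chain relation,

$$\Big(\rho^m\sum_{|w|=m}\|Q_m(g\circ F_w,\cdot)\|^2\Big)^{1/2}=\sup_\psi Q_0(g,\psi),$$

where $\psi$ ranges over functions with $\mathcal E(\psi)\le1$ that vanish on all $\partial S_w$ with $|w|=m$. By (3), such functions tend to zero uniformly as $m\to\infty$, hence weakly. So the supremum tends to zero. The same holds with $\mathcal E$ in place of $Q_m$. For large $m$ we may therefore use

$$e(u)=\|Q_m(u,\cdot)\|^2+\|\mathcal E(u,\cdot)\|^2.$$

*Passing to the limit.* Use the same $m=m_j$ in all three selections. Along a subsequence the selected pieces converge in $H$ to unit vectors $h^-$, $h^+$ and $g_\infty$. By separability we may also assume that $Q_{m_j+k}$ converges pointwise to a form $Q_k'$ for every $k\ge0$. Then $(Q_k')$ is a chain with $\alpha\mathcal E\le Q_k'\le\beta\mathcal E$.

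Put $Q_k^-=Q_k'-\alpha\mathcal E$ and $Q_k^+=\beta\mathcal E-Q_k'$. These are nonnegative chains, and

$$Q_0^\pm(h^\pm)=0,\qquad Q_0^\pm(g_\infty,\psi)=0\quad\text{for all }\psi\in\mathcal F_0.$$

Inequality (4) passes to $g_\infty$. Choosing $Z$ so that $g_\infty$ is not constant on $K\cap Z$, we see that $g_\infty$ is non-constant on every cell.

*Conclusion.* Lemma 4.5 gives a word $v$, of length $k$ say, such that $Q_k^-(g_\infty\circ F_v)=0$.

Some level-$k$ piece of $h^+$ is non-constant, and $Q_k^+$ vanishes on it. Also $Q_k^+(g_\infty\circ F_v,\psi)=0$ for $\psi\in\mathcal F_0$, as one sees by extending $\psi\circ F_v^{-1}$ by zero. Lemma 4.5, applied to the chain $(Q^+_{k+m})_{m\ge0}$, gives a word $w$ extending $v$ with $Q^+_{|w|}(g_\infty\circ F_w)=0$.

Since $w$ extends $v$, we also have $Q^-_{|w|}(g_\infty\circ F_w)=0$. Adding the two equations gives $(\beta-\alpha)\,\mathcal E(g_\infty\circ F_w)=0$. Hence $\alpha=\beta$. □

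We record a known consequence (compare [6,19]).

**Corollary 4.6.** *For every $f\in\mathcal F$, the measure $\nu_f$ gives no mass to the grid lines of any level.*

**Proof.** Let $A$ be the part of $K$ lying on horizontal grid lines. The form $f\mapsto\nu_f(A)$ is fixed by $\Lambda$, so it equals $c\,\mathcal E$. Applying this to all $f\circ F_w$ and letting $|w|\to\infty$ gives $\mathbf 1_A\nu_f=c\,\nu_f$. Thus $c\in\{0,1\}$. By symmetry the vertical lines have the same constant. If $c=1$, then $\nu_f$ is carried by the countable set of grid vertices, which is impossible because it has no atoms. □

### 4.5. Homogenization

**Proposition 4.7.** *The forms $J_m^G$ Γ-converge to $\sigma(G)\mathcal E$, where $\sigma$ is positive and continuous and $\sigma(\ell^2G)=\ell^{-2\kappa}\sigma(G)$. Moreover, given $f\in\mathcal F$ and $\varepsilon>0$, there are $u_m\to f$ that equal $f$ on a fixed neighborhood of $\partial K$ and satisfy $\limsup J_m^G(u_m)\le\sigma(G)\mathcal E(f)+\varepsilon$.*

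**Proof.** By the perturbation principle, it suffices to treat $J_m=J_m^\eta$ with $\eta$ a Gaussian truncated at a radius $R\ge3$, and then let $R\to\infty$. The same principle gives continuity of $\sigma$. The scaling law follows from $J_m^{\ell^2G}=\ell^{-2\kappa}J_{m+1}^G$. By Lemmas 4.1 and 4.2, every subsequential Γ-limit has domain $\mathcal F$ and lies between $C^{-1}\mathcal E$ and $C\mathcal E$.

*Correctors.* Suppose $J_m$ Γ-converges to $Q$ along a subsequence. Fix $\varepsilon\in(0,1)$ and a finite-dimensional $Y\subset H$, represented by functions of mean zero. Let $\partial_\delta$ be the $\delta$-neighborhood of $\partial K$. By Corollary 4.6 there is $\delta>0$ with $\nu_y(\partial_{3\delta})\le\varepsilon\mathcal E(y)$ on $Y$. Take $\chi\in\mathcal F$ with values in $[0,1]$, equal to $0$ on $\partial_\delta$ and to $1$ outside $\partial_{2\delta}$.

Choose recovery sequences $y+e_m$ depending linearly on $y\in Y$, and put $T_my=\chi e_m$. Then $\|T_m\|_{Y\to L^2}\to0$. Writing $[u]=u(z)-u(z')$, we have

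$$[y+T_my]=\chi(z)\,[y+e_m]+(1-\chi(z))\,[y]+e_m(z')\,[\chi].$$

The energy of the last term is at most

$$2\|\bar e_m\|_\infty^2J_m(\chi)+CN_m(e_m)\sup_{|z-z'|\le R\ell^{-m}}[\chi]^2.$$

This tends to zero, because $N_m(e_m)$ is bounded and $\bar e_m\to0$ uniformly by Lemma 4.1. For the first two terms use convexity of the square and Lemma 4.2(c). Since $Y$ has finite dimension, for all large $m$ in the subsequence,

$$J_m(y+T_my)\le Q(y)+C\varepsilon\,\mathcal E(y)\qquad\text{for all }y\in Y.\tag{11}$$

*Gluing.* Let $f\in\mathcal F$ and $q\ge0$ satisfy

$$\rho^q\sum_{|w|=q}\operatorname{dist}(f\circ F_w,Y)^2\le\varepsilon\,\mathcal E(f).$$

Let $y_w$ be the projection of $f\circ F_w$ onto $Y$, and define $u$ by $u\circ F_w=f\circ F_w+T_my_w$.

Pairs of points in the same level-$q$ cell contribute $\rho^q\sum_wJ_m(u\circ F_w)$ to $J_{m+q}(u)$. If $m$ is large in terms of $\delta$ and $R$, then $u=f$ at both points of any interacting pair in different cells. By Lemma 4.2(c), such pairs contribute at most $C\rho^q\sum_w\nu_{f\circ F_w}(\partial_\delta)\le C\varepsilon\mathcal E(f)$. Using (11) and the triangle inequality, we obtain

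$$J_{m+q}(u)\le\Lambda^qQ(f)+C\sqrt\varepsilon\,\mathcal E(f),\qquad\|u-f\|_{L^2}^2\le(\rho M)^{-q}\|T_m\|^2\mathcal E(f).\tag{12}$$

The constant $C$ and the required size of $m$ do not depend on $q$. The constant $C$ is also independent of $Y$ and $\varepsilon$.

*Identifying the limits.* Every subsequence has a further subsequence $m_j$ such that $J_{m_j-k}$ Γ-converges to some $Q_k$ for every $k\ge0$. Dropping interactions between different cells gives $Q_k\ge\Lambda Q_{k+1}$. For the reverse inequality, apply (12) with $q=1$, with $Y$ spanned by the $f\circ F_i$, and with $m=m_j-k-1\to\infty$. Then let $\varepsilon\to0$. Thus $(Q_k)$ is a chain, and Theorem 3.3 gives $Q_0=c\,\mathcal E$.

*Uniqueness of the constant.* Apply (12) with $Q=c\,\mathcal E$ and with $Y$ given by Lemma 4.4 for $\varepsilon/2$. Fix one large $m=m_j$ and let $q\to\infty$ through all integers. This produces functions converging to $f$ along the full sequence of levels, with energies eventually at most $(c+C\sqrt\varepsilon)\mathcal E(f)$.

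Any other subsequential limit $c'\mathcal E$ therefore has $c'\le c$. Exchanging the roles gives $c'=c$, so the full sequence Γ-converges. The last assertion is (11) with $Y$ spanned by $f$. □

**Proof of Theorem 3.4.** Put $J_m(u)=\rho^m\int_{\Omega_m}\langle A\nabla u,\nabla u\rangle$. Fix a measure isomorphism between the unit square and $(K,\mu)$, and use a rescaled copy of it on each $S_w$ with $|w|=m$. This identifies $J_m$ with a form on $L^2(\mu)$, compatibly with the maps $F_i$. The Poincaré inequality gives $N_m\le CJ_m$.

Let $I_mf$ be the bilinear interpolation of $f\in\mathcal F$ from the corners of the level-$m$ squares. Then $I_mf\to f$ uniformly and $(I_{m+1}f)\circ F_i=I_m(f\circ F_i)$. By (3),

$$\rho^m\int_{S_w}|\nabla I_mf|^2\le C\nu_f(K_w),$$

which takes the place of Lemma 4.2(c).

We repeat the preceding proof with $y$, $f$ and $\chi$ replaced by their interpolations. The error term in the corrector becomes

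$$\rho^m\int_{\Omega_m}e_m^2\,|\nabla I_m\chi|^2\le C\|\bar e_m\|_\infty^2\,\mathcal E(\chi)+CN_m(e_m)\max_{|w|=m}(\operatorname{osc}_{K_w}\chi)^2\to0.$$

The glued function belongs to $H^1(\Omega_{m+q})$ because the correctors vanish near cell boundaries. There are no interactions between cells. Hence $J_m$ Γ-converges to $c_A\mathcal E$ for some $c_A>0$, and approximate recovery sequences may be taken equal to $I_mf$ near $\partial K$.

These sequences keep the boundary values $0$ and $1$. Conversely, by the trace inequality, the means of the minimizers on squares touching the left or right side differ from the boundary value by $O(\rho^{-m/2})$. By Lemma 4.1 their limits have the same boundary values. It follows that

$$\rho^m\gamma_m^x(A)\to c_A\min\{\mathcal E(f):f=0\text{ on the left side},\ f=1\text{ on the right side}\}.$$

The minimum is positive by (E3). The same argument applies to $\gamma_m^y(A)$, and the two minima agree by (E1). □

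## 5. Arbitrary embedding and probability distribution

A general embedding is handled by freezing its differential on small cells.

**Proof of Theorem 3.2.** By Lemma 7.1 and Proposition 6.1, it suffices to show that $\mathcal J^t$ Γ-converges to $\mathcal E^\tau$ when $m\to\infty$ and $t\ell^{2m}\to\tau$.

Fix a level $q$ and points $z_w\in K_w$ for $|w|=q$. The map $\Phi$ is bi-Lipschitz, and for $z,z'\in K_w$,

$$\|\Phi(z)-\Phi(z')\|^2=(1+O(\delta_q))\,\langle G(z_w)(z-z'),z-z'\rangle,\qquad P(z)=(1+O(\delta_q))P(z_w),$$

where $\delta_q\to0$ as $q\to\infty$. By the perturbation principle, pairs in the same level-$q$ cell contribute

$$(1+O(\delta_q)+o(1))\,\tau^{-\kappa}\rho^q\sum_{|w|=q}P(z_w)^2\,J_{m-q}^{G(z_w)/\tau}(u\circ F_w)\tag{13}$$

to $\mathcal J^t(u)$. Self-similarity of the energy measures and continuity of $\sigma$ give

$$\lim_{q\to\infty}\tau^{-\kappa}\rho^q\sum_{|w|=q}P(z_w)^2\sigma(G(z_w)/\tau)\,\mathcal E(f\circ F_w)=\mathcal E^\tau(f).$$

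The lower bound follows by dropping all other pairs and applying Proposition 4.7 in (13). Lemma 4.1 ensures that limits of sequences of bounded energy lie in $\mathcal F$.

For the upper bound, use on each cell the sequence from the last assertion of Proposition 4.7. The resulting $u_m$ equal $f$ near the level-$q$ grid. For fixed $R$, pairs in different cells at distance at most $R\ell^{-m}$ contribute $o(1)$, by Lemma 4.2(c) and Corollary 4.6. Taking $R=3$ shows in particular that $N_m(u_m)$ is bounded. By Lemma 4.2(b), the more distant pairs contribute at most $Ce^{-cR^2}N_m(u_m)$.

Thus only (13) remains in the limit. Letting $\varepsilon\to0$, then $q\to\infty$, and taking a diagonal sequence completes the proof. □

### 5.1. Normalizing by the degree

The algorithm of [8] solves $\mathbf L_n^t\varphi=\lambda\mathbf D\varphi$, where $\mathbf D$ is diagonal with entries $d_i=\frac1n\sum_jW_{ij}$. On a carpet the degree varies at the scale of the bandwidth, but only its weak limit matters. Put

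$$\vartheta(G)=\lim_{m\to\infty}M^m\iint e^{-\ell^{2m}\langle G(z-z'),z-z'\rangle/4}\,d\mu(z)\,d\mu(z').$$

The sequence is bounded, and it is nondecreasing, as one sees by dropping pairs in different first-level cells. It is locally equicontinuous in $G$. So $\vartheta$ exists and is positive and continuous.

**Theorem 5.1.** *Theorem 3.2 holds for the problem $\mathbf L_n^t\varphi=\lambda\mathbf D\varphi$ with the following changes. The eigenvalues are multiplied by $t^{-d_w/2}$, the eigenvectors satisfy $t^{-d/2}\langle\varphi,\mathbf D\varphi\rangle_n=1$, and the form $\mathcal E^\tau$ is considered on $L^2(\tau^{-d/2}\vartheta(G/\tau)P^2\mu)$. For affine $\Phi$ and $P=1$, the limit is again a multiple of $\Delta_K$.*

**Proof.** The functions

$$z\mapsto t^{-d/2}\int e^{-\|\Phi(z)-\Phi(z')\|^2/4t}\,d\mu_P(z')$$

are bounded above and below by positive constants. Freeze $G$ and $P$ on level-$q$ cells as above. Since $\mu$ gives no mass to grid lines, the integrated contribution of pairs in different cells tends to zero. These functions therefore converge weak-$*$ to $\tau^{-d/2}\vartheta(G/\tau)P$.

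By (14) below, the same holds for the function equal to $t^{-d/2}d_i$ on $U_i$. Hence $t^{-d/2}\langle\varphi,\mathbf D\varphi'\rangle_n$ converges to the stated inner product along $L^2$-convergent sequences. This convergence and the uniform equivalence with the $L^2$ norm are all that the min–max argument of Lemma 7.1 requires. Uniform convergence follows from Proposition 6.1. □

## 6. Uniform convergence

Vectors are identified with functions on $K$ through the sets $U_i$ of Section 7.

**Proposition 6.1.** *In the setting of Lemma 7.1 or Theorem 5.1, suppose that eigenvectors $\varphi^n$ of a fixed index converge in $L^2$ to $f$. Then $\max_i|\varphi_i^n-f(z_i)|\to0$.*

**Proof.** Let $u$ be the function corresponding to $\varphi^n$. Its energy $N_m(u)$ is bounded. By Lemma 4.1, $\bar u\to f$ uniformly, and $\|u-\bar u\|_{L^2}\le C(\rho M)^{-m/2}$.

The degrees are of order $M^{-m}$. For either eigenvalue problem, the eigenvector equation gives

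$$\big(1+O((\rho M)^{-m})\big)\,\varphi_i^n=\frac{1}{nd_i}\sum_jW_{ij}\varphi_j^n=\int\pi_i\,u\,d\mu,$$

where $\pi_i$ is a probability density with $\pi_i(z)\le CM^me^{-c|z-z_i|^2/t}$. Since $\|\pi_i\|_{L^2}\le CM^{m/2}$, replacing $u$ by $\bar u$ changes the integral by $O(\rho^{-m/2})$. Finally, $\int\pi_i\bar u\,d\mu-f(z_i)\to0$ uniformly in $i$, by uniform continuity of $f$. □

## 7. Auxiliary results

### 7.1. From the sample to the population

Write $t_n=\tau_n\ell^{-2m}$ with $\tau_n\in[1,\ell^2)$. By (1) there are integers $q=q_n\to\infty$ with $nM^{-m-q}/\log n\to\infty$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely each cell of level $m+q$ contains $(1+o(1))\,n\mu_P(K_w)$ sample points, uniformly in $w$. We work on this event.

Divide each such cell into sets $U_i$ of equal $\mu_P$-measure, one for each sample point $z_i$ in the cell. Identify a vector $\varphi$ with the function equal to $\varphi_i$ on $U_i$.

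**Lemma 7.1.** *Suppose that along a subsequence $\mathcal J^{t_n}$ Γ-converges to a form $Q$ comparable to $\mathcal E$. Along that subsequence, $t_n^{-\kappa}\lambda_j(\mathbf L_n^{t_n})$ converges to the $j$-th eigenvalue of $Q$ on $L^2(\mu_P)$. The corresponding unit eigenvectors are precompact in $L^2$, and their limit points are unit eigenfunctions for that eigenvalue.*

**Proof.** We have $n\mu_P(U_i)=1+o(1)$, and $U_i$ lies within distance $o(\sqrt{t_n})$ of $z_i$. Define

$$k_n=\frac{W_{ij}}{n^2\mu_P(U_i)\mu_P(U_j)}\quad\text{on }U_i\times U_j.$$

Since $\Phi$ is bi-Lipschitz,

$$\big|k_n(z,z')-e^{-\|\Phi(z)-\Phi(z')\|^2/4t_n}\big|\le o(1)\,e^{-c|z-z'|^2/t_n}.\tag{14}$$

Let $\hat{\mathcal J}_n$ be the form obtained from $\mathcal J^{t_n}$ by using the kernel $k_n$. By the perturbation principle, $\hat{\mathcal J}_n=(1+o(1))\mathcal J^{t_n}$. For a vector $\varphi$,

$$\hat{\mathcal J}_n(\varphi)=t_n^{-\kappa}\langle\varphi,\mathbf L_n^{t_n}\varphi\rangle_n,\qquad\|\varphi\|^2_{L^2(\mu_P)}=(1+o(1))\langle\varphi,\varphi\rangle_n.$$

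Averaging a function over the sets $U_i$ does not increase $\hat{\mathcal J}_n$, by Jensen's inequality. It also preserves $L^2$ limits. Thus recovery sequences may be chosen to be vectors. Applying the min–max principle to recovery sequences of the first $j+1$ eigenfunctions of $Q$ gives

$$\limsup t_n^{-\kappa}\lambda_j(\mathbf L_n^{t_n})\le\lambda_j(Q).$$

The first $j+1$ orthonormal eigenvectors therefore have bounded energy. By Lemmas 4.1 and 4.2, any subsequence has a further subsequence along which they converge to orthonormal functions $f_0,\dots,f_j$. On the unit sphere of their span, $Q\le\liminf t_n^{-\kappa}\lambda_j(\mathbf L_n^{t_n})$. The min–max principle gives the reverse inequality for the eigenvalues.

Finally, $Q(f_i)\le\lambda_i(Q)$ for each $i\le j$. Induction on $i$, using orthogonality, shows that $f_i$ is an eigenfunction for $\lambda_i(Q)$. □

## References

[1] L.V. Ahlfors, Conformal Invariants: Topics in Geometric Function Theory, McGraw-Hill, 1973.

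[2] P. Alonso-Ruiz, F. Baudoin, Dirichlet forms on metric measure spaces as Mosco limits of Korevaar–Schoen energies, preprint, 2023.

[3] M.T. Barlow, R.F. Bass, The construction of Brownian motion on the Sierpinski carpet, Ann. Inst. H. Poincaré Probab. Statist. 25 (1989) 225–257.

[4] M.T. Barlow, R.F. Bass, On the resistance of the Sierpiński carpet, Proc. Roy. Soc. London Ser. A 431 (1990) 345–360.

[5] M.T. Barlow, R.F. Bass, Brownian motion and harmonic analysis on Sierpinski carpets, Canad. J. Math. 51 (1999) 673–744.

[6] M.T. Barlow, R.F. Bass, T. Kumagai, A. Teplyaev, Uniqueness of Brownian motion on Sierpiński carpets, J. Eur. Math. Soc. 12 (2010) 655–701.

[7] M.T. Barlow, K. Hattori, T. Hattori, H. Watanabe, Weak homogenization of anisotropic diffusion on pre-Sierpiński carpets, Comm. Math. Phys. 188 (1997) 1–27.

[8] M. Belkin, P. Niyogi, Laplacian eigenmaps for dimensionality reduction and data representation, Neural Comput. 15 (2003) 1373–1396.

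[9] M. Belkin, P. Niyogi, Convergence of Laplacian eigenmaps, in: NIPS 2006.

[10] M. Belkin, P. Niyogi, Towards a theoretical foundation for Laplacian-based manifold methods, J. Comput. System Sci. 74 (2008) 1289–1308.

[11] M. Belkin, Q. Que, Y. Wang, X. Zhou, Toward understanding complex spaces: Graph Laplacians on manifolds with singularities and boundaries, in: COLT 2012.

[12] M. Bonk, Uniformization of Sierpiński carpets in the plane, Invent. Math. 186 (2011) 559–665.

[13] N. Bouleau, F. Hirsch, Dirichlet Forms and Analysis on Wiener Space, de Gruyter, 1991.

[14] S. Cao, Z.-Q. Chen, Convergence of resistances on generalized Sierpiński carpets, preprint, 2024.

[15] X. Cheng, N. Wu, Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation, arXiv:2101.09875.

[16] G. Dal Maso, An Introduction to Γ-Convergence, Birkhäuser, 1993.

[17] V. Divol, Spectral stability of empirical metric-measure Laplacians, arXiv:2608.23150.

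[18] N. García Trillos, D. Slepčev, A variational approach to the consistency of spectral clustering, Appl. Comput. Harmon. Anal. 45 (2018) 239–281.

[19] M. Hino, Upper estimate of martingale dimension for self-similar fractals, Probab. Theory Related Fields 156 (2013) 739–793.

[20] N. Kajino, An elementary proof that walk dimension is greater than two for Brownian motion on Sierpiński carpets, Bull. Lond. Math. Soc. 55 (2023).

[21] T. Kumagai, S. Kusuoka, Homogenization on nested fractals, Probab. Theory Related Fields 104 (1996) 375–398.

[22] T. Kumagai, K.-T. Sturm, Construction of diffusion processes on fractals, $d$-sets, and general metric measure spaces, J. Math. Kyoto Univ. 45 (2005) 307–327.

[23] S. Kusuoka, X.Y. Zhou, Dirichlet forms on fractals: Poincaré constant and resistance, Probab. Theory Related Fields 93 (1992) 169–196.

[24] O. Schramm, Transboundary extremal length, J. Anal. Math. 66 (1995) 307–329.

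[25] L. Xu, A. Singer, Manifold learning in metric spaces, arXiv:2503.16187.
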